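# Rejecting more disturbances than there are actuators, on average: an exact passivity criterion for stabilised port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a controller can keep the time integral of a given error bounded in an energy-shaping controlled port-Hamiltonian (pH) system, under all small disturbances, matched or not. The error may have more components than there are actuators. For a globally asymptotically stable plant with a Hurwitz linearisation, we attach an output to each nonzero linear combination of the errors. A smooth integral controller exists if and only if none of these outputs is passive. A parallel criterion holds for time-invariant disturbances of any size when the perturbed plant has a compact invariant set, and it is attained by a sampled-data state feedback that uses no model. Regulation is in the mean and generally leaves a ripple. Under a frequency-domain condition, an explicit local controller makes the ripple of optimal order. As an application, one force at the end of a Toda chain of any length regulates the mean position of every mass against all sufficiently small loads.

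## I. INTRODUCTION

Energy-shaping control stabilises a physical system by giving it a port-Hamiltonian (pH) form whose energy is minimal at the desired state. Unknown loads displace that state, and the standard remedy is integral action control (IAC). This paper asks which errors can be regulated in this way.

IACs for outputs other than the passive one were first obtained through changes of coordinates [2], [3], and were later adapted to underactuated mechanical systems [4]. Ferguson, Donaire, Ortega and Middleton [1] gave a design that needs neither those transformations nor a convex Hamiltonian. Their unmatched disturbance must enter through the coupling between actuated and unactuated states, and it has one free parameter per actuator. They relate this count to the internal model principle [1, R1].

The count is unavoidable if the closed loop must come to rest. An integrator, however, enforces zero mean error whenever its state is bounded, at rest or not. We show that for this objective the limit is set by passivity, and we give a necessary and sufficient condition for achieving it. For linear plants the condition is the classical rank condition. For nonlinear plants it can hold with one actuator and any number of errors. The smooth design covers small disturbances of a stable plant with a Hurwitz linearisation. Time-invariant disturbances of any size are treated on a compact invariant set, with a sampled-data controller.

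Section II states the problem and Section III reviews earlier results. Section IV constructs the controller, and Section V proves the main results. Section VI treats mechanical systems, Section VII gives three examples, and Section VIII concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$ and $[s]_+=\max(s,0)$. The mean of a signal is $\langle e\rangle=\lim_{t\to\infty}t^{-1}\int_0^te$. Mappings are smooth unless stated otherwise. Differential inequalities hold almost everywhere.

## II. PROBLEM FORMULATION

### A. Perturbed system model

After energy shaping and damping injection, the plant is

$$\dot x=[J(x)-R(x)]\nabla\mathcal H(x)+g(x)u-d,\qquad e=h(x)-r, \tag{1}$$

where $x\in\mathbb R^n$, $e\in\mathbb R^p$, $J=-J^\top$ and $R=R^\top\ge0$. The desired state is the origin, and $h(0)=0$. For instance, $h$ may be the non-passive output $y_u$ of [1] or the configuration of a mechanical system.

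An input is *admissible* if it is measurable and takes values in a given compact convex set $U\subset\mathbb R^m$ with $0$ in its interior. No relation between $p$ and $m$ is assumed. The disturbance $d(t)\in\mathbb R^n$ and the offset $r(t)\in\mathbb R^p$ are unknown measurable signals, of size $w:=|d|+|r|$. State-dependent disturbances are covered by evaluating them along the solution.

We set $f:=[J-R]\nabla\mathcal H$, $A:=\frac{\partial f}{\partial x}(0)$, $B:=g(0)$ and $C:=\frac{\partial h}{\partial x}(0)$.

### B. Assumptions

**Assumption 1.** $\mathcal H$ is positive definite and radially unbounded, $\nabla\mathcal H^\top R\nabla\mathcal H\ge\alpha|g^\top\nabla\mathcal H|^2$ for some $\alpha>0$, and the origin of $\dot x=f(x)$ is globally asymptotically stable.

**Assumption 2.** $A$ is Hurwitz.

The static gain is then $G_0:=-CA^{-1}B$. We make two comments on this setting.

**R1.** Assumption 1 gives $\dot{\mathcal H}\le|u|^2/4\alpha$ when $d=0$. We use it only through global asymptotic stability and the boundedness of the states reachable from a compact set in bounded time. Suppose that only Assumption 2 holds. Replace $f$ by $Ax+\chi(x/\epsilon)(f-Ax)$ and $g$ by $\chi(x/\epsilon)g$, where $\chi$ is a cut-off function equal to one near zero. For small $\epsilon$ both properties hold. For small $U$ and $w$, an ellipsoid on which the plant is unchanged is invariant. The results therefore apply locally to any smooth plant with a Hurwitz linearisation.

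**R2.** The offset $r$ represents a set-point change or a sensor bias. If $g$ is constant, $h=Cx$ and $r=C\xi$, translating the state by $\xi$ converts it into the disturbance $d(x)=f(x)-f(x+\xi)$.

### C. Problem statement

Find a smooth IAC

$$u=\hat u(x_c,\phi)\in U,\qquad \dot x_c=e,\qquad \dot\phi=F(x,x_c,\phi), \tag{2}$$

where the *clock* $\phi$ evolves on a circle, with the following properties. For $w=0$, the set $\{x=0,\ x_c=0\}$ is Lyapunov stable. Moreover, there are a compact set $\Omega$ and a constant $\kappa$ such that every compact $K\subset\mathbb R^n$ has a $\delta>0$ for which all solutions with $x(0)\in K$ and $w\le\delta$ satisfy:

- **P1.** The solution exists for all $t\ge0$, and $(x,x_c)$ eventually remains in $\Omega$.
- **P2.** $\int_0^t(|x|+|u|)-\kappa\int_0^tw$ is bounded above.
- **P3.** If $w$ is integrable, then $u=0$ after a finite time and $x(t)\to0$.

P1 says that $\int_0^te$ is bounded, so $\langle e\rangle=0$ exactly. If $e$ is a speed or a current, the corresponding angle or charge does not drift. We do not require $e(t)\to0$.

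## III. PREVIOUS WORK AND CONTRIBUTIONS OF THE PAPER

### A. Integral action for pH systems

In [1] the unmatched disturbance has the form $(J_{au}+R_{au})^\top\bar d_u$, where $\bar d_u\in\mathbb R^m$ is constant and $J_{au},R_{au}$ are the coupling blocks of $J,R$. If a shifted Hamiltonian has an isolated minimum and a detectability condition holds, the error tends to zero and the closed loop is pH. Later work addresses uncertain damping [5] and matched disturbances with their own dynamics [6].

### B. The rank condition

For stable linear plants, integral action is possible exactly when $\operatorname{rank}G_0=p$ [7]. The solvability conditions of [3] are also rank and controllability conditions on the linearisation. General nonlinear designs such as [8], [9] stabilise an equilibrium and need $p\le m$. Zero mean error has been studied as the property of an internal model that survives perturbation [11].

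If $p>m$, the image of $(x,u)\mapsto(f+gu,h)$ has measure zero. Thus, for almost every constant $(d,r)$, no equilibrium has $e=0$. Lemma 2 in the Appendix, a variant of Brockett's argument [10], shows that time-invariant controllers with a Euclidean state space then fail even to give ultimate boundedness. This is why (2) contains a clock.

### C. Oscillatory inputs

It is well known that oscillation can produce averages unavailable at equilibrium. This underlies the $\pi$-test of periodic control [12] and vibrational control of mechanical systems [13], [14]. The closest earlier work is that of Coron and Rivas [15], who use time-periodic feedback to stabilise systems whose linearly uncontrollable part is driven by quadratic terms. Section V-C uses the same second-order mechanism.

We also borrow the forwarding integral of Mazenc and Praly [16], Blackwell's rule of steering against an accumulated vector [17], Willems' available storage [18], and the explore-or-exploit principle [19]. The symmetry argument in Section V-D is in the spirit of Brunovský [20].

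### D. Contributions of the paper

- **C1.** Under Assumptions 1 and 2, a necessary and sufficient condition for solving the problem of Section II-C, with no structure imposed on the small disturbances and no limit on $p$ (Proposition 1). It holds whatever the order of the relevant nonlinearity. We know of no earlier condition of this kind.
- **C2.** The corresponding condition for time-invariant disturbances of any size on a compact invariant set, attained by one model-free controller (Proposition 2).
- **C3.** Checkable sufficient conditions and an explicit local controller (Propositions 3 and 4).
- **C4.** For mechanical systems with constant input and damping matrices, a sufficient condition that does not depend on the energy-shaping law (Proposition 5).

## IV. NEW INTEGRAL ACTION CONTROLLER

Assumptions 1 and 2 hold throughout this section.

### A. Virtual outputs

Let $\varphi_t$ be the flow of $f$. Both $\varphi_t(x)$ and its Jacobian decay exponentially, uniformly on compact sets. Hence

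$$\Psi(x):=\int_0^\infty h(\varphi_t(x))\,dt \tag{3}$$

is $C^1$ and satisfies $\frac{\partial\Psi}{\partial x}f=-h$. Put $b:=\frac{\partial\Psi}{\partial x}g$, so that $b(0)=G_0$. The coordinate $\zeta:=x_c+\Psi(x)$ obeys

$$\dot\zeta=b(x)u-\tfrac{\partial\Psi}{\partial x}d-r. \tag{4}$$

For $\lambda\in\mathbb R^p$, define the *virtual output* $z_\lambda:=b(x)^\top\lambda\in\mathbb R^m$. When $x(0)=0$ and $d=0$,

$$\int_0^tz_\lambda^\top u=\lambda^\top\Psi(x(t))+\int_0^t\lambda^\top h(x). \tag{5}$$

We call $z_\lambda$ *passive* if (5) is nonnegative for all $t\ge0$ and all admissible inputs.

### B. Construction of the controller

Suppose that no $z_\lambda$ with $\lambda\ne0$ is passive.

*Step 1: pulses.* For each unit vector $\nu$, some admissible input makes (5) negative at some time, with $\lambda=\nu$. The integral depends continuously on the input in $L^1$. Since $U$ is convex and contains $0$, truncation and mollification give a smooth, compactly supported input with the same property. It also serves for all nearby $\nu$.

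By compactness of the sphere, there are $T,c>0$ and smooth admissible *pulses* $v_1,\dots,v_N$, supported in $(0,T)$, such that

$$\min_j\nu^\top\Delta_j\le-c\quad\text{for all }|\nu|=1,\qquad \Delta_j:=\int_0^Tb(x)v_j\,dt. \tag{6}$$

Here $x$ is the undisturbed response to $v_j$ from the origin.

*Step 2: sets.* The converse Lyapunov theorem [21, Thm. 4.17] gives a smooth, positive definite, radially unbounded $\mathcal V$ with $\nabla\mathcal V^\top f<0$ for $x\ne0$. Let $A^\top P+PA=-I$. Choose sublevel sets $X_0\subset X_1\subset X_2$ of $\mathcal V$ and constants $\varepsilon,T_r,\delta_0>0$ such that, whenever $w\le\delta_0$:

- (a) A pulse $v_j$ applied from a point of $X_1$ gives $|\int_0^Tb(x)v_j-\Delta_j|\le c/2N$.
- (b) $X_0\subset\{|x|^2\le\varepsilon\}$ and $\{|x|^2\le2\varepsilon\}\subset X_1$. In $X_0$, with $u=0$, we have $\frac d{dt}\|x\|_P\le-\gamma|x|+\gamma'w$ for constants $\gamma,\gamma'>0$.
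- (c) No admissible input takes the state from $X_1$ out of $X_2$ within time $T$.
- (d) With $u=0$, the three sets are forward invariant and $X_2$ is carried into $X_0$ within time $T_r$.

To do so, first choose $X_1$ by continuity, then $\varepsilon$ and $X_0$, then $X_2$ by R1, and finally $T_r$ and $\delta_0$ by the strict decrease of $\mathcal V$.

*Step 3: control law.* Let $\beta:=T\max_{X_2\times U}|b(x)u|$. Fix an integer $L$ with $Lc/2\ge3N\beta+2$, and put $\Theta:=NL(T+T_r)$. The clock runs on a circle of length $\Theta+3$. Divide the arc $[0,\Theta]$ into $NL$ *windows* of length $T+T_r$, with left ends $\theta_{jk}$, where $1\le j\le N$ and $1\le k\le L$.

Let $\sigma$ and $\psi$ be smooth functions with values in $[0,1]$. Take $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Take $\psi=1$ on $[0,\Theta]$ and $\psi=0$ on $[\Theta+1,\Theta+2]$. The controller is

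$$\begin{aligned}
u&=\sum_{j,k}\sigma\big(s_j(x_c)-k\big)\,v_j(\phi-\theta_{jk}),\qquad s_j(x_c):=-\frac{L+2}{c}\,\frac{\Delta_j^\top x_c}{\sqrt{1+|x_c|^2}},\\
\dot x_c&=e,\\
\dot\phi&=\psi(\phi)+[1-\psi(\phi)]\,\sigma\big(2-|x|^2/\varepsilon\big)\,\sigma\big(|x_c|^2/\rho^2-1\big).
\end{aligned}\tag{7}$$

At most one term of the sum is nonzero, so $u\in U$.

It remains to fix $\rho$. Set

$$\bar\Psi:=\max_{X_2}|\Psi|,\qquad \kappa_1:=1+\max_{X_2}\|\partial\Psi/\partial x\|,\qquad E:=NL\beta+1,$$

and reduce $\delta_0$ so that $\kappa_1\delta_0(\Theta+3)\le\frac12$. Take $\rho\ge\max\{E^2,\,2(E+\bar\Psi+1)\}$ so large that $|\zeta_0|\ge\rho/2$ and $|x_c-\zeta_0|\le E+\bar\Psi$ imply

$$|s_j(x_c)-\bar s_j|\le1\ \text{ for all }j,\qquad \bar s_j:=-\frac{L+2}{c}\,\frac{\Delta_j^\top\zeta_0}{|\zeta_0|}. \tag{8}$$

A *cycle* is a passage of $\phi$ through $[0,\Theta]$. It lasts exactly $\Theta$, and $u=0$ between cycles.

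**Lemma 1.** Let $w\le\delta_0$, and let a cycle start at time $t_0$ with $x(t_0)\in X_1$.

(i) During the cycle $x\in X_2$ and $\int|b(x)u|\le NL\beta$. At its end, $x\in X_0$.

(ii) If $|\zeta(t_0)|\ge\rho/2$, then

$$|\zeta(t_0+\Theta)|\le|\zeta(t_0)|-1+\kappa_1\int_{t_0}^{t_0+\Theta}w. \tag{9}$$

*Proof.* By (c) and (d), a window that starts in $X_1$ stays in $X_2$ and ends in $X_0\subset X_1$. Induction over the windows gives (i).

Put $\zeta_0:=\zeta(t_0)$, $\nu:=\zeta_0/|\zeta_0|$ and $I:=\int_{t_0}^{t_0+\Theta}b(x)u$. By (4) and (i), $|x_c-\zeta_0|\le E+\bar\Psi$ during the cycle, so (8) applies. The gain of window $(j,k)$ is therefore identically $0$ if $\bar s_j\le k-1$, and identically $1$ if $\bar s_j\ge k+2$.

For each $j$, at most three values of $k$ fall in neither case. Each such window contributes at most $\beta$ to $\nu^\top I$. Every window with $\bar s_j\ge k+2$ has $\nu^\top\Delta_j<0$. For the minimising $j$ in (6) we have $\bar s_j\ge L+2$, so all $L$ of its windows have gain $1$. Allowing for the errors in (a),

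$$\nu^\top I\le-Lc+NL\frac c{2N}+3N\beta\le-2.$$

Since $|I|^2\le E^2\le2|\zeta_0|$,

$$|\zeta_0+I|\le|\zeta_0|+\nu^\top I+\frac{|I|^2}{2|\zeta_0|}\le|\zeta_0|-1.$$

Adding the disturbance terms of (4) gives (9). ∎

### C. Discussion

**R3.** In a nonlinear plant, a pulse applied at partial gain may push $\zeta$ in the wrong direction, so one cannot simply interpolate between pulses. The staggered thresholds in (7) allow at most $3N$ partial pulses per cycle, however large $L$ is. This is what makes a smooth controller possible.

**R4.** Suppose that $J,R,g$ are constant and $h=C_0\nabla\mathcal H$. Then $\Psi=-C_0(J-R)^{-1}x$ and $b\equiv G_0$, so $z_\lambda$ is passive exactly when $G_0^\top\lambda=0$. The hypothesis of Section IV-B becomes $\operatorname{rank}G_0=p$. The same holds for linear plants.

## V. MAIN RESULTS

We first treat small disturbances, then disturbances of any size. The last two subsections give ways to verify the criterion.

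### A. The case of small disturbances

**Proposition 1.** Consider the system (1) under Assumptions 1 and 2. The following are equivalent.

(i) No virtual output $z_\lambda$ with $\lambda\ne0$ is passive.

(ii) For $d=0$ and each sufficiently small constant $r$, some admissible input gives a bounded solution from the origin with $\langle e\rangle=0$.

(iii) The problem of Section II-C has a solution.

When these hold, (7) is a solution.

*Proof.* Statement (iii) implies (ii) by P1. If $z_\lambda$ is passive for some $\lambda\neq0$, take $r=-\epsilon\lambda$ with $\epsilon>0$. By (5),

$$\int_0^t\lambda^\top e\ge\epsilon|\lambda|^2t-\lambda^\top\Psi(x(t)),$$

so no bounded solution from the origin has $\langle e\rangle=0$. Hence (ii) implies (i). We now assume (i) and analyse (7).

*Boundedness of $x$.* Let $X_3\supset K\cup X_2$ be a sublevel set of $\mathcal V$. Let $X_4$ be a sublevel set whose interior contains the closure of the states reachable from $X_3$ within time $\Theta$ when $d=0$. Choose $\delta\le\delta_0$ so that, for $w\le\delta$, the states reachable in that time still lie in $X_4$, and both sets are invariant under $u=0$.

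Count an incomplete initial cycle as the first cycle. Then $x\in X_4$ until the second cycle starts. Between consecutive cycles the clock crosses the arc on which $\psi=0$. At some *trigger time* in that crossing $\dot\phi>0$, and therefore

$$|x|^2<2\varepsilon,\qquad |x_c|>\rho. \tag{10}$$

By (b) and (d), every cycle after the first starts in $X_1$, so Lemma 1 applies to it. In particular, the solution exists for all time.

Let $t_1$ be the end of the second cycle. If there is no second cycle, choose $t_1$ so that $u=0$ and $x\in X_0$ from then on, with no further cycle. For $t\ge t_1$ we have $x\in X_2$, and $x\in X_0$ between cycles.

*Proof of P1.* Consider an interval after $t_1$ on which $|\zeta|\ge2\rho+\bar\Psi$. There $|x_c|\ge2\rho$, so $\dot\phi=1$. By (9) and the choice of $\delta_0$, each complete revolution starting at $\phi=0$ lowers $|\zeta|$ by at least $\frac12$. There are at most two incomplete revolutions, each raising it by at most $E$. The interval is therefore finite, and $|\zeta|$ rises by at most $2E$ on it. Hence eventually $|\zeta|\le2\rho+\bar\Psi+2E$, and P1 holds with

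$$\Omega=X_2\times\{|x_c|\le2(\rho+\bar\Psi+E)\}.$$

*Proof of P2 and P3.* Take a cycle after $t_1$, with trigger time $t'$, start $t_0$ and end $t''$. We claim that

$$|\zeta(t'')|\le|\zeta(t')|-1+\kappa_1\int_{t'}^{t''}w.$$

If $|\zeta(t_0)|\ge\rho/2$, this follows from (4) and (9). Otherwise, by (10),

$$|\zeta(t'')|\le\rho/2+E\le\rho-\bar\Psi-1\le|\zeta(t')|-1.$$

Between cycles, $|\dot\zeta|\le\kappa_1w$. Summing, the number of cycles up to time $t$ is at most $\kappa_1\int_0^tw$ plus a constant that depends on the solution.

After $t_1$, each cycle contributes at most a fixed amount to $\int(|x|+|u|)$. By (b), each gap between cycles contributes at most $\gamma^{-1}(\max_{X_0}\|x\|_P+\gamma'\int w)$, with the integral taken over the gap. This proves P2. If $w$ is integrable, there are finitely many cycles. Then $x$ is integrable and has a bounded derivative, which proves P3.

*Stability.* For small $x_c$, all gains in (7) vanish. With $w=0$, the plant is then unforced and $\zeta$ is constant. Small initial values of $x$ and $x_c=\zeta-\Psi(x)$ therefore stay small. ∎

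Statement (ii) allows the input to be chosen with full knowledge of $r$. Thus, whenever constant offsets can be removed on average by any means, one smooth controller removes all small disturbances on average.

### B. The case of disturbances of any size

Here Assumptions 1 and 2 are dropped, and $U$ need only be compact. Let the disturbances be time-invariant, possibly state-dependent, and absorb them into the model:

$$\dot x=f_d(x,u),\qquad e=h_d(x,u), \tag{11}$$

with $f_d$ and $h_d$ locally Lipschitz.

**Assumption 3.** A compact set $K$ is forward invariant for (11) under all admissible inputs.

For (1), this holds for any compact energy sublevel set on whose boundary $\nabla\mathcal H^\top R\nabla\mathcal H>\nabla\mathcal H^\top(gu-d)$ for all $u\in U$. The dynamics inside $K$ may be multistable or chaotic. The *available storage* [18] for the supply rate $\lambda^\top e$ is

$$S_\lambda(x_0):=\sup_{t,\,u}\Big(-\int_0^t\lambda^\top e\Big),\qquad x(0)=x_0.$$

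List as $v_1,v_2,\dots$ all step inputs with positive integer duration, rational switching times and values in a countable dense subset of $U$. The controller measures $x$ and $x_c$, where $\dot x_c=e$, and works in stages. Stage $k=1,2,\dots$ begins with an empty table and partitions $\mathbb R^n$ into cubes of side $1/k$. It repeats these steps.

1. Find the first $i\le k$ such that, for the current cube, $v_i$ either has no record or has a record $\hat\Delta$ with $x_c^\top\hat\Delta\le-2|x_c|$. If there is none, go to stage $k+1$.
2. Apply $v_i$ and measure the increment $\Delta$ of $x_c$.
3. If there was no record, record $\Delta$. If there was one and $|\Delta-\hat\Delta|>1$, go to stage $k+1$.

**Proposition 2.** Consider (11) under Assumption 3. The following are equivalent.

(i) $S_\lambda(x_0)=\infty$ for all $\lambda\ne0$ and all $x_0\in K$.

(ii) For each $x_0\in K$ and each sufficiently small constant offset added to $e$, some admissible input gives zero mean error.

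(iii) For each sufficiently small constant offset, including zero, the above controller keeps $x_c$ bounded from every $x_0\in K$.

Suppose that these hold, and let $\mathcal C(x,u)\ge0$ be a measured, locally Lipschitz cost, such as $|e|^2$. If from every $x_0\in K$ some admissible input gives $\langle e\rangle=0$ and $\langle\mathcal C\rangle<\bar{\mathcal C}$, then the controller with one more integrator also ensures $\limsup_{t\to\infty}t^{-1}\int_0^t\mathcal C\le\bar{\mathcal C}$.

*Proof.* Clearly (iii) implies (ii). If $S_\lambda(x_0)<\infty$ with $\lambda\neq0$, then $e+\epsilon\lambda$ cannot have zero mean for any $\epsilon>0$. Hence (ii) implies (i).

Assume (i), and let $\Delta_i(x)$ be the increment produced by $v_i$ from $x$. Each $\Delta_i$ is continuous on $K$. The error is bounded, and the listed inputs are dense in $L^1$ among admissible inputs of each integer duration. So for every $x\in K$ and unit vector $\nu$ there is an $i$ with $\nu^\top\Delta_i(x)<-4$. By compactness, indices up to some $i_0$ suffice. After adding a small offset to $e$, the same holds with $-3$ in place of $-4$.

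Take $k\ge i_0$ so large that each $\Delta_i$ with $i\le i_0$ varies by at most $1$ on the part of $K$ in any cube. In such a stage, some $i\le i_0$ always qualifies in step 1, and the discrepancy in step 3 never exceeds $1$. There is therefore a last stage.

Only finitely many records are made in the last stage. Every later step has $x_c^\top\Delta\le-|x_c|$ and $|\Delta|\le\bar\Delta$ for some constant $\bar\Delta$, so

$$|x_c+\Delta|^2\le|x_c|^2-2|x_c|+\bar\Delta^2.$$

Thus $x_c$ is bounded at the sampling times. The step durations are bounded and at least one, which proves (iii).

For the last claim, add a fictitious input $s\in[0,\bar{\mathcal C}+1]$ and the error component $\mathcal C-\bar{\mathcal C}+s$. We check (i) in a direction $(\lambda,\lambda')$. It holds by hypothesis if $\lambda'=0$. Otherwise use the input in the statement, with $s=0$ if $\lambda'>0$ and $s=\bar{\mathcal C}+1$ if $\lambda'<0$. In both cases the integral of the supply rate tends to $-\infty$. By (iii) all integrators are bounded, and $s\ge0$ gives the bound on the cost. ∎

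### C. An explicit controller

We return to (1), under Assumption 2. Let $\Pi$ be the orthogonal projector onto $\mathcal N:=\ker G_0^\top$, the space of directions in which the rank condition fails. Taylor expansion gives

$$\Pi\big[h(x)-CA^{-1}(f(x)+g(x)u)\big]=Q(x,u)+O(|(x,u)|^3), \tag{12}$$

with $Q$ quadratic. A *carrier* is a sinusoidal solution $(x,u)$ of $\dot x=Ax+Bu$ with frequency $\omega>0$. Its *rectified effect* is $\varpi:=\langle Q(x,u)\rangle\in\mathcal N$.

**Assumption 4.** For every nonzero $\lambda\in\mathcal N$, some carrier has $\lambda^\top\varpi<0$.

By compactness, finitely many carriers $(x_j,u_j)$ suffice. By continuity, their frequencies $\omega_j$ can be taken distinct. With $\hat\zeta:=x_c-CA^{-1}x$, consider

$$\dot x_c=e,\qquad u=-G_0^\top\hat\zeta+\sum_j[-\varpi_j^\top\hat\zeta]_+\big(u_j(t)-\omega_j^{-2}G_0^\top G_0\,\dot u_j(t)\big). \tag{13}$$

**Proposition 3.** Consider (1) under Assumptions 2 and 4.

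(i) With the controller (13) and $w=0$, the origin is locally uniformly asymptotically stable. For small initial states and small $\sup w$, the input is admissible, the solution is bounded, and
$$\limsup_{t\to\infty}(|x|+|x_c|+|u|)\le\text{const}\cdot\sqrt{\sup w}.$$
In particular, statement (ii) of Proposition 1 holds for every $U$.

(ii) The square root cannot be improved when $\mathcal N\ne\{0\}$. For $d=0$ and constant $r\in\mathcal N$, any admissible input that keeps $x$ in a given compact set and gives $\langle e\rangle=0$ satisfies
$$\liminf_{t\to\infty}t^{-1}\int_0^t(|x|^2+|u|^2)\ge c'|r|,$$
where $c'>0$ does not depend on $r$ or the input.

*Proof.* Put $\eta:=\Pi\hat\zeta$, $\xi:=(x,(I-\Pi)\hat\zeta)$ and $a_j:=[-\varpi_j^\top\eta]_+$. The choice of carriers gives $\sum_ja_j^3\ge2c_0|\eta|^3$ for some $c_0>0$. Writing $v$ for the sum in (13), the linearised $\xi$-dynamics on $\mathbb R^n\times\operatorname{Im}G_0$ are

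$$\dot\xi=\bar A\xi+\begin{bmatrix}B\\G_0\end{bmatrix}v,\qquad \bar A:=\begin{bmatrix}A&-BG_0^\top\\0&-G_0G_0^\top\end{bmatrix},$$

and $\bar A$ is Hurwitz on that space. When $v$ is the $j$th sinusoid in (13), one solution is $\xi_j:=(x_j,-\omega_j^{-2}G_0\dot u_j)$, and along it $u=u_j$.

Let $\tilde\xi:=\xi-\sum_ja_j\xi_j$ and $s:=|\tilde\xi|+|\eta|$. Then $s$ is equivalent to $|x|+|x_c|$, uniformly in time, and $u=O(s)$. By (12), $\dot\eta=Q(x,u)+O(s^3+w)$, so $\dot a_j=O(s^2+w)$. Hence

$$\dot{\tilde\xi}=\bar A\tilde\xi+O(s^2+w).$$

Since $(x,u)=\sum_ja_j(x_j,u_j)+O(|\tilde\xi|)$,

$$Q(x,u)=\sum_ja_j^2\varpi_j+\sum_{j,k}a_ja_k\dot\beta_{jk}(t)+O(|\tilde\xi|s).$$

The functions $\beta_{jk}$ are bounded because the frequencies are distinct. The variable $\hat\eta:=\eta-\sum a_ja_k\beta_{jk}=\eta+O(|\eta|^2)$ therefore satisfies

$$\dot{\hat\eta}=\sum_ja_j^2\varpi_j+O(|\tilde\xi|s+s^3+w).$$

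Using $\eta^\top\sum_ja_j^2\varpi_j=-\sum_ja_j^3$, we obtain

$$\tfrac d{dt}|\hat\eta|\le-2c_0|\eta|^2+O(|\tilde\xi|s+s^3+w).$$

Let $\bar A^\top\bar P+\bar P\bar A=-I$ and $W:=|\hat\eta|+k_0\|\tilde\xi\|_{\bar P}$. For small $k_0>0$ there is a $k_1>0$ with

$$\dot W\le-c_0|\eta|^2-k_1|\tilde\xi|+O(|\tilde\xi|s+s^3+w).$$

Near the origin $W$ is equivalent to $s$, so $\dot W\le-c_1W^2+c_2w$ with $c_1,c_2>0$. This proves (i).

For (ii), bounded $x$ gives $\langle\dot x\rangle=0$, so $r$ is the mean of the left side of (12). That expression is $O(|x|^2+|u|^2)$ on compact sets. ∎

**R5.** The rectified effect can often be found without inverting $A$. Suppose that $\lambda\in\mathcal N$ and that, for a smooth function $S(x)$ and $d=0$,
$$\lambda^\top h-\dot S=Q_\lambda(x,u)+O(|(x,u)|^3),$$
with $Q_\lambda$ quadratic. The linear terms force $\nabla S(0)^\top=\lambda^\top CA^{-1}$. Then $Q_\lambda-\lambda^\top Q$ is the derivative of a quadratic form along the linearised dynamics. Hence $\lambda^\top\varpi=\langle Q_\lambda\rangle$ on every carrier.

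### D. Tests beyond second order

Symmetry often makes every rectified effect vanish. Proposition 1 still applies.

**Proposition 4.** Consider (1) with $d=0$, under Assumptions 1 and 2.

(i) If $z_\lambda$ is passive, then $\langle\lambda^\top h\rangle\ge0$ on every sufficiently small periodic solution $(x,u)$.

(ii) Suppose that $f$ and $h$ are odd, $g$ is even and $U=-U$. Then $z_\lambda$ is passive if and only if it vanishes on the set reachable from the origin. In that case $\lambda^\top h$ is the time derivative of $-\lambda^\top\Psi$ there.

*Proof.* For small $u$, a small ellipsoid $\{\|x\|_P\le\epsilon\}$ is invariant, and the Jacobian of $f+gu$ on it is close to $A$. Solutions in it with the same input therefore converge to each other. In particular, the solution from the origin converges to the periodic one, and (5) gives (i).

In (ii), $\Psi$ is odd and $b$ is even. Replacing $u$ by $-u$ reverses the sign of (5), so passivity forces (5) to vanish identically. Continue any input by a constant $\bar u\in U$ and differentiate. This gives $z_\lambda^\top\bar u=0$ at every reachable state, so $z_\lambda=0$ there. The remaining claims follow from (5). ∎

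## VI. APPLICATION TO MECHANICAL SYSTEMS

### A. Problem formulation

Consider the physical plant

$$\tfrac d{dt}\big(M(q)\dot q\big)-\tfrac12\nabla_q\big(\dot q^\top M(q)\dot q\big)+D\dot q+\nabla V(q)=G\big(\tau(q,\dot q)+u\big)-d_q, \tag{14}$$

with $q\in\mathbb R^\ell$, $M>0$, and constant $D$ and $G\in\mathbb R^{\ell\times m}$. The feedback $\tau$ is any smooth law, such as an energy-shaping one, that makes the origin an equilibrium with a Hurwitz linearisation when $u=0$ and $d_q=0$. We regulate the whole configuration, $h=q$.

For an unactuated direction $\mu\in\ker G^\top$, put $S:=-\mu^\top(M(q)\dot q+Dq)$. With $\partial_\mu$ denoting the derivative along $\mu$,

$$\dot S=\partial_\mu V-\tfrac12\dot q^\top(\partial_\mu M)\dot q+\mu^\top d_q,\qquad \partial_\mu V(0)=0. \tag{15}$$

If $d_q$ is constant and $\mu^\top d_q\ne0$, no bounded solution with bounded input has $q\to0$. Indeed, $\dot q$ would tend to zero and $S$ would be unbounded. Regulation in the mean can nevertheless be possible.

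### B. A condition on the dynamic stiffness

Define $Z(q,\omega):=\nabla^2V(q)-\omega^2M(q)$.

**Proposition 5.** Suppose that for each nonzero $\mu\in\ker G^\top$ there are $\omega>0$ and $\mathbf q\in\mathbb C^\ell$ with

$$[Z(0,\omega)+\mathrm i\omega D]\,\mathbf q\in G\,\mathbb C^m,\qquad \mathbf q^*\,\partial_\mu Z(0,\omega)\,\mathbf q>0. \tag{16}$$

Then Assumption 4 holds for every feedback $\tau$ as above. Consequently, (13) keeps $\int_0^tq$ bounded for all small loads and small initial states. If Assumption 1 also holds, (7) solves the problem of Section II-C.

*Proof.* Let $K_0:=\nabla^2V(0)$. In the linearisation, $u$ can absorb the feedback $\tau$. Hence $\operatorname{Im}G_0=\{q:K_0q\in\operatorname{Im}G\}$ and $\mathcal N=K_0\ker G^\top$. For the same reason, the first condition in (16) says that $q=\operatorname{Re}(\mathbf qe^{\mathrm i\omega t})$ belongs to a carrier.

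For $\lambda=K_0\mu$ and $d_q=0$, expanding (15) gives

$$\lambda^\top q-\dot S=-\tfrac12q^\top\partial_\mu\nabla^2V(0)\,q+\tfrac12\dot q^\top\partial_\mu M(0)\,\dot q+O(|(q,\dot q)|^3).$$

By R5, $\lambda^\top\varpi=-\frac14\mathbf q^*\partial_\mu Z(0,\omega)\mathbf q<0$. The remaining claims follow from Propositions 3 and 1. ∎

## VII. EXAMPLES

The first example has a passive virtual output. The second regulates arbitrarily many errors with one input. The third needs terms beyond second order.

### A. Permanent magnet synchronous motor

Consider the energy-shaped motor of [1, Sec. VII-A], with $C_{12}=0$. The input acts on the current $i_q$, and $e=(i_d,\tilde\omega)$, where $\tilde\omega$ is the speed error. The unactuated equations are

$$\dot i_d=-r_1\gamma_1i_d-k\gamma_2i_q\tilde\omega-d_1,\qquad \dot{\tilde\omega}=(a+k\gamma_1i_d)i_q-a_m\tilde\omega-d_2.$$

Here $r_1,\gamma_1,\gamma_2,a>0$, $a_m\ge0$, and $k\neq0$ is proportional to the saliency $L_d-L_q$. The load $d_2$ is the disturbance treated in [1], and $d_1$ is an added voltage offset.

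For $S:=ai_d+\frac k2(\gamma_1i_d^2+\gamma_2\tilde\omega^2)$, the terms in $i_q$ cancel:

$$\dot S=-(a+k\gamma_1i_d)(r_1\gamma_1i_d+d_1)-k\gamma_2\tilde\omega(a_m\tilde\omega+d_2).$$

Without disturbances, $\lambda^\top e\ge k\dot S$ for $\lambda=(-kar_1\gamma_1,0)$. Starting at the origin, switching the input off at time $t$ and integrating to infinity shows that (5) is nonnegative. Thus $z_\lambda$ is passive.

For constant disturbances, averaging $\dot S$ on a bounded solution with $\langle e\rangle=0$ gives $kd_1\le0$. No input on this channel can reject a voltage offset of the other sign, however small.

### B. A chain of $\ell$ masses with one actuator

Take $M=I$, $D=0$ and $V=\sum_{i=1}^\ell\Phi(q_i-q_{i-1})$, with $q_0=0$. A single force acts on the last mass, and $\tau=-\dot q_\ell$. Assume

$$\Phi''>0,\qquad \Phi(0)=\Phi'(0)=0,\qquad \Phi''(0)=1,\qquad \Phi'''(0)\ne0.$$

The Toda potential $\Phi(s)=e^s-1-s$ is an example.

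The energy is radially unbounded. If $\dot q_\ell\equiv0$ in the unforced system, the last spring is unstretched, so the next mass is at rest. Induction gives $q=0$. LaSalle's principle, applied to the chain and to its linearisation, yields Assumptions 1 and 2.

Let $\mu\ne0$ with $\mu_\ell=0$, and put $\mu_0:=0$. The numbers $c_i:=\mu_i-\mu_{i-1}$ sum to zero and are not all zero. For $0<\chi<\pi$, take

$$\omega=2\sin(\chi/2),\qquad \mathbf q_i=\sin(i\chi).$$

The first $\ell-1$ entries of $Z(0,\omega)\mathbf q$ vanish, and $\mathbf q_i-\mathbf q_{i-1}=\omega\cos((i-\frac12)\chi)$. Therefore

$$\mathbf q^*\partial_\mu Z\,\mathbf q=\Phi'''(0)\sum_ic_i(\mathbf q_i-\mathbf q_{i-1})^2=\tfrac12\Phi'''(0)\,\omega^2\sum_ic_i\cos((2i-1)\chi).$$

The last sum is not identically zero, and it changes sign under $\chi\mapsto\pi-\chi$. So (16) holds.

Hence, for every $\ell$, one actuator keeps the mean of all $\ell$ positions at zero under independent loads on all $\ell$ masses. The loads must be small, with a bound that depends on $\ell$.

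### C. Inverted pendulum on a cart

In normalised units, the cart position $s$ and the pendulum angle $\theta$ satisfy

$$\ddot\theta+\ddot s\cos\theta=\sin\theta,$$

and every such motion is produced by some force on the cart. Take $h=(s,\theta)$ and any smooth stabilising feedback with a Hurwitz linearisation. Since $M$ and $V$ are even, (16) fails. We use Proposition 4(i), in the local form of R1.

Let $\theta=\theta_0+\epsilon\vartheta(t)$ with $\vartheta=\cos t+\cos2t$. Integration by parts gives

$$\langle\ddot s\rangle=\big\langle(1+\dot\theta^2\sec\theta)\tan\theta\big\rangle.$$

We have $\langle\vartheta^3\rangle=\langle\vartheta\dot\vartheta^2\rangle=\frac34$. By the implicit function theorem, $\langle\ddot s\rangle=0$ for some $\theta_0=-\epsilon^3+O(\epsilon^5)$. Taking zero-mean primitives twice gives a small periodic motion with $\langle h\rangle=(0,\theta_0)$, and $\epsilon$ may have either sign. The equilibria supply $\langle h\rangle=(\pm\epsilon,0)$.

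Thus no virtual output is passive. Near the upright position, one force regulates both coordinates in the mean against all small disturbances, including a constant torque on the pendulum.

## VIII. CONCLUSION

For a globally stabilised pH system with a Hurwitz linearisation, the integrated error can be kept bounded under all small disturbances exactly when no nontrivial virtual output is passive. An analogous condition settles the case of time-invariant disturbances of any size on a compact invariant set. The number of actuators does not by itself limit the number of errors that can be regulated in the mean.

The price is oscillation. Where the rank condition fails, the root-mean-square size of the state and input is at least of the order of the square root of the offset. The results are therefore most relevant when accumulated error matters. The controller (7) and the model-free controller establish existence and are not tuned for performance, and we do not claim that their closed loops are pH. Under the hypotheses of [1], that design gives the stronger conclusion $e(t)\to0$.

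## APPENDIX

**Lemma 2.** Let a time-invariant, locally Lipschitz controller have a Euclidean state that includes $x_c$, with $\dot x_c=e$. Suppose that, for $w=0$, all closed-loop solutions exist for $t\ge0$ and eventually remain in one compact set. Then $p\le m$.

*Proof.* Let $Y$ be the closed-loop vector field and $\Phi_t$ its flow. Let $\mathcal B$ be an open ball about the origin containing the compact set. By continuity, the solutions from any compact set all visit $\mathcal B$ during a common interval $[1,t_*]$. The forward orbit of $\bar{\mathcal B}$ is therefore contained in a larger open ball $\mathcal B'$ about the origin, and $\Phi_t(\bar{\mathcal B}')\subset\mathcal B'$ for all large $t$.

The sphere $\partial\mathcal B'$ contains no equilibrium or periodic point. Hence $(\Phi_t(y)-y)/t$ is a nonvanishing homotopy on it, from $Y$ to a field pointing inwards. So $Y$ has nonzero degree, and its image contains a neighbourhood of zero. The same then holds for the smooth map $(x,u)\mapsto(f+gu,h)$ from $\mathbb R^{n+m}$ to $\mathbb R^{n+p}$. This is impossible if $p>m$. ∎

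## REFERENCES

[1] J. Ferguson, A. Donaire, R. Ortega and R. H. Middleton, "New results on disturbance rejection for energy-shaping controlled port-Hamiltonian systems," arXiv:1710.06070, 2017.

[2] A. Donaire and S. Junco, "On the addition of integral action to port-controlled Hamiltonian systems," *Automatica*, vol. 45, 2009.

[3] R. Ortega and J. G. Romero, "Robust integral control of port-Hamiltonian systems: The case of non-passive outputs with unmatched disturbances," *Syst. Control Lett.*, vol. 61, 2012.

[4] A. Donaire, J. G. Romero, R. Ortega, B. Siciliano and M. Crespo, "Robust IDA-PBC for underactuated mechanical systems subject to matched disturbances," *Int. J. Robust Nonlinear Control*, vol. 27, 2017.

[5] J. Ferguson, A. Donaire, R. Ortega and R. H. Middleton, "Robust integral action of port-Hamiltonian systems," arXiv:1801.06279, 2018.

[6] M. R. J. Harandi, "Matched disturbance rejection for port-Hamiltonian systems with coupled dynamics," arXiv:2608.11490, 2026.

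[7] E. J. Davison, "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[8] D. Astolfi and L. Praly, "Integral action in output feedback for multi-input multi-output nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] J. W. Simpson-Porco, "Analysis and synthesis of low-gain integral controllers for nonlinear systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[10] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[11] M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[12] S. Bittanti, G. Fronza and G. Guardabassi, "Periodic control: A frequency domain approach," *IEEE Trans. Autom. Control*, vol. 18, 1973.

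[13] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control Optim.*, vol. 41, 2002.

[14] A. Bressan and F. Rampazzo, "Moving constraints as stabilizing devices in classical mechanics," *Arch. Ration. Mech. Anal.*, vol. 196, 2010.

[15] J.-M. Coron and I. Rivas, "Quadratic approximation and time-varying feedback laws," *SIAM J. Control Optim.*, vol. 55, 2017.

[16] F. Mazenc and L. Praly, "Adding integrations, saturated controls, and stabilization for feedforward systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[17] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[18] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

[19] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, vol. 49, 2002.

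[20] P. Brunovský, "Local controllability of odd systems," *Banach Center Publ.*, vol. 1, 1976.

[21] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.
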